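\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Functions of minors and their Legendre transforms]{Which functions of the minors of a matrix have a Legendre transform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for matrices of every size, which smooth superlinear functions of the $k\times k$ minors have a well-defined Legendre transform. For maximal minors we give a pointwise condition which is necessary and sufficient. For intermediate minors the transform never exists, and we find the optimal lower bound for its number of branches. We also extend Ekeland's theorem on cofactors to all dimensions.
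\end{abstract}
\maketitle

\section{Introduction}

Our subject is the Legendre transform $F^L$ of a function
\[
F(x)=\Phi(\Delta_k(x)),
\]
where $x$ is a real $N\times K$ matrix, $K\le N$, and $\Delta_k(x)$ is the array of its $k\times k$ minors. For $k\ge2$ such a function is not convex unless it is constant, and Legendre's formula may assign several values to one point. Ekeland \cite{E} proved that it assigns only one for certain functions of the determinant, notably $\frac Np|\det x|^{p/N}$. He did the same for certain functions of the cofactors of a $3\times3$ matrix, with $\Phi'$ of rank one. He left three problems open: to find general conditions on $\Phi$ for $F^L$ to exist, to decide whether $F^L$ is then a function of $\Delta_k$, and to treat the cofactors of an $N\times N$ matrix.

We solve the first problem, for all $N$, $K$ and $k$, when $\Phi$ is smooth and $F$ grows faster than $|\Delta_k|^{1/k}$, and also when $\Phi$ is positive and homogeneous. For $k=K\ge2$, the transform exists if and only if, at every point where $F(x)\neq F(0)$,
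\begin{equation}\label{C}
\langle F'(x),x\rangle>0,\qquad F''(x)(h,h)\ge0\ \text{ whenever }\ F'(x)^Th\in\R I.
\end{equation}
It is then a function of $\Delta_K(y)$, given by a formula of Fenchel type:
\[
F^L(y)=\max_x\left\{K(\det y^Tx)_+^{1/K}-F(x)\right\}.
\]
For $1<k<K$ the transform never exists. At almost every point, Legendre's formula gives at least
\[
B=\binom{K-1}{k-1}
\]
different values, and this number is optimal. Without a growth assumption we obtain only a sufficient condition. It holds in all dimensions, contains both of Ekeland's criteria, and settles the third problem. An example shows that, without a growth assumption, the answer to the second problem is negative.

Several ingredients are classical. The multivalued transform is studied in \cite{E77}, and conjugation with respect to a nonlinear pairing goes back to Moreau \cite{M}. For homogeneous functions of the maximal minors, the property we call total convexity is due to Carath\'eodory \cite{C} and Busemann and Straus \cite{BS}; see \cite{JKL} for a recent discussion. In that case (\ref{C}) is Carath\'eodory's form of the Legendre condition (see \cite{Z}), which is well known to be necessary for total convexity. We have not found the converse in the literature. For intermediate minors we use Smith theory and the monotonicity method of Struwe \cite{S} and Jeanjean \cite{J}. Up to sign, the number $B$ occurs in \cite{EG} as the reduced Euler characteristic of a hyperplane section of a complex determinantal variety.

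Section 2 contains the definitions and the main theorem. Sections 3 and 4 prove its two parts. Section 5 extends the rank one condition, and Section 6 gives an application to a variational problem.

\section{The Legendre transform.}

Let $X$ be the space of real $N\times K$ matrices, $K\le N$. We identify it with its dual by $\langle x,y\rangle=\tr(y^Tx)$, and we write $|\cdot|$ for the Euclidean norm. For a $C^1$ function $F$ on an open set $\Omega\subset X$, put
\[
\Gamma_L(y)=\{\langle x,y\rangle-F(x)\mid x\in\Omega,\ F'(x)=y\}.
\]

\begin{definition}
The function $F$ has a Legendre transform if $\Gamma_L(y)$ consists of one number $F^L(y)$ for every $y\in F'(\Omega)$.
\end{definition}

The definition in \cite{E} also requires $F^L$ to be $C^1$ on a submanifold. Our nonexistence results therefore hold for that definition too, and regularity is discussed in Proposition \ref{strict}.

Let $\Delta_k(x)$ be the $\binom Nk\times\binom Kk$ matrix of the $k\times k$ minors of $x$. Following \cite{E}, we call a function \emph{$k$-adapted} if it factors through $\Delta_k$. The Cauchy--Binet formula reads $\Delta_k(ab)=\Delta_k(a)\Delta_k(b)$. Put
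\[
\rho(x)=|\Delta_k(x)|^{1/k}.
\]
If $s_1,\dots,s_K$ are the singular values of $x$, then $\rho^{2k}$ is the elementary symmetric function $e_k(s_1^2,\dots,s_K^2)$. Hence $|\Delta_i|\le \mathrm{const}\cdot\rho^i$ for $i\ge k$. We can allow $F$ to involve these higher minors as well.

\begin{definition}
A function $F:X\to\R$ is superlinear of order $k$ if $F=\Phi(\Delta_k,\dots,\Delta_K)$, with $\Phi$ everywhere defined and $C^1$, and if $F(x)/\rho(x)\to+\infty$ as $\rho(x)\to\infty$.
\end{definition}

Such a function is bounded wherever $\rho$ is bounded, and it equals $F(0)$ where $\rho=0$.

The case $k=1$ is classical. Each function $F-\langle\cdot,y\rangle$ attains its minimum, so $F^L$ exists exactly when all their critical points are minima, that is, when $F$ is convex. From now on $k\ge2$.

For $k=K$ we introduce
\[
[x,y]=K(\det y^Tx)_+^{1/K},\qquad F^\#(y)=\sup_x\{[x,y]-F(x)\}.
\]
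Since $\det y^Tx=\langle\Delta_K(x),\Delta_K(y)\rangle$, the function $F^\#$ is $K$-adapted.

\begin{definition}
The function $F$ is totally convex if for every $x$ there is some $y$ with $F(x)+F^\#(y)=[x,y]$.
\end{definition}

\begin{theorem}
Let $F$ be superlinear of order $k$, with $2\le k\le K\le N$.
\begin{enumerate}
\item Suppose $k=K$. Then $F$ has a Legendre transform if and only if it is totally convex, and in that case $F^L=F^\#$ is $K$-adapted. If $\Phi$ is $C^2$, this happens if and only if (\ref{C}) holds wherever $F(x)\ne F(0)$.
\item Suppose $k<K$. Then $F$ has no Legendre transform. If $\Phi$ is $C^2$, then $\Gamma_L(y)$ has at least $B=\binom{K-1}{k-1}$ elements for almost every $y$. For no $N,K,k$ can $B$ be replaced by a larger number.
\end{enumerate}
\end{theorem}

The theorem also covers homogeneous functions of any degree other than $0$ and $1$. Let $\varphi(\Delta)$ be positively homogeneous of degree one, and positive and $C^1$ away from the origin. For $p\ne0,1$ and $1/p+1/q=1$, consider
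\begin{equation}\label{Fp}
F_p(x)=\frac kp\,\varphi(\Delta_k(x))^{p/k}\quad\text{on}\quad\{\rho>0\}.
\end{equation}

\begin{lemma}\label{hom}
There are sets $T(y)\subset(0,\infty)$, independent of $p$, such that for $F_p$ we have $\Gamma_L(y)=\{\frac kq\tau^q\mid\tau\in T(y)\}$.
\end{lemma}

\begin{proof}
Put $f=\varphi(\Delta_k)^{1/k}$. Then $F_p'=kf^{p-1}f'$ and $\langle x,F_p'\rangle-F_p=\frac kqf^p$. Along a ray, $f'$ is constant and $\tau=f^{p-1}$ takes every positive value. So we may take for $T(y)$ the set of $\tau>0$ such that $y/(k\tau)$ is a value of $f'$.
\end{proof}

The function $F_{3k}$, extended by zero, is superlinear of order $k$, and $\Phi=\varphi^3/3$ is $C^2$ if $\varphi$ is $C^2$ away from the origin. The extension only changes $\Gamma_L(0)$ from $\emptyset$ to $\{0\}$. Thus the theorem decides the question for every $F_p$. In particular, when $1<k<K$, none of the functions (\ref{Fp}) has a Legendre transform.

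\section{Functions of the maximal minors.}

In this section $F=\Phi(\Delta_K)$ is superlinear of order $K\ge2$, so that $F'(0)=0$. For a $K\times K$ matrix $g$ we have $F(xg)=\Phi(\det g\cdot\Delta_K(x))$. Hence $F$ is invariant under $SL_K$, and differentiation at $g=I$ gives
\begin{equation}\label{lam}
F'(x)^Tx=\lambda(x)I,\qquad K\lambda(x)=\langle F'(x),x\rangle.
\end{equation}
Where $m=y^Tx$ has positive determinant,
\begin{equation}\label{grad}
\partial_x[x,y]=(\det m)^{1/K}\,y\,m^{-T}.
\end{equation}
In particular, if $m=\lambda I$ with $\lambda>0$, then $[x,y]=\langle x,y\rangle$ and $\partial_x[x,y]=y$.

The set $\Delta_K(X)$ is the cone of decomposable $K$-vectors, which is closed. So $F$ attains its minimum, and the supremum defining $F^\#$ is attained.

\begin{lemma}\label{max}
Suppose $F\ge F(0)$, and let $y$ have rank $K$. Then $F^\#(y)>-F(0)$, and the supremum is attained at some $x$ with $F'(x)=y$ and $y^Tx=\lambda I$, $\lambda>0$. In particular $F^\#(y)\in\Gamma_L(y)$.
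\end{lemma}

\begin{proof}
Testing with $x=ty$ for small $t>0$ gives the inequality. Hence $m=y^Tx$ has positive determinant at a maximizer $x$. Multiplying $x$ on the right by $(\det m)^{1/K}m^{-1}\in SL_K$, we arrange that $m=\lambda I$ with $\lambda>0$. Then $F'(x)=\partial_x[x,y]=y$.
\end{proof}

\begin{proposition}\label{tc}
The function $F$ has a Legendre transform if and only if it is totally convex, and then $F^L=F^\#$ on $F'(X)$.
\end{proposition}

\begin{proof}
Suppose that $F$ is totally convex. Given $x$, choose $z$ such that $x$ maximizes $[\cdot,z]-F$, and put $y=F'(x)$. If $[x,z]=0$, then $x$ minimizes $F$, so $y=0$ and $-F(x)=F^\#(0)$. If $[x,z]>0$, then $y=\partial_x[x,z]$. By (\ref{grad}) we have $y\in z\,SL_K$, and by Euler's identity $\langle x,y\rangle=[x,z]$. Therefore $\langle x,y\rangle-F(x)=F^\#(z)=F^\#(y)$.

Conversely, suppose that $F^L$ exists. The origin and the minimizers of $F$ all contribute to $\Gamma_L(0)$, so $F\ge F(0)$. If $\lambda(x)\ne0$, then $y=F'(x)$ has rank $K$ by (\ref{lam}), and Lemma \ref{max} gives
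\begin{equation}\label{gap}
K\lambda(x)-F(x)=F^\#(y)>-F(0).
\end{equation}
It follows that $\lambda(x)>0$, and that $F(x)+F^\#(y)=K\lambda(x)=[x,y]$.

If $\lambda(x)=0$, we claim that $F(x)=F(0)$, so that $y=0$ will do. Put $\gamma(t)=F(tx)-F(0)$ for $t\ge0$, and suppose that $\gamma(1)>0$. On the component of $\{\gamma>0\}$ containing $1$, the continuous function $t\gamma'/\gamma$ takes its values in $\{0\}\cup(1,\infty)$, by (\ref{gap}). It vanishes at $1$, so $\gamma$ is constant on this component. This is impossible, since $\gamma$ vanishes at the left endpoint.
\end{proof}

Total convexity is a global property, but it can be tested pointwise. To show this, we compare $F$ with the area of spacelike planes for an indefinite metric.

\begin{proposition}\label{local}
Let $\Phi$ be $C^2$. Then $F$ is totally convex if and only if (\ref{C}) holds wherever $F(x)\ne F(0)$.
\end{proposition}

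\begin{proof}
Write $W_y=\{h\mid y^Th\in\R I\}$. Suppose that $F$ is totally convex and $F(x)\neq F(0)$. The preceding proof shows that $\lambda(x)>0$, and that $x$ minimizes $F-[\cdot,y]$ for $y=F'(x)$. If $h\in W_y$, then $[x+th,y]$ is affine in $t$ near $0$. Hence $F''(x)(h,h)\ge0$.

Now assume (\ref{C}). Along a ray from the origin, $F$ increases wherever it differs from $F(0)$, so $F\ge F(0)$. At points where $F=F(0)$ we can therefore take $y=0$. Let $F(x_0)>F(0)$, and put $y_0=F'(x_0)$. Complete the columns of $x_0$ by a basis of $\ker y_0^T$ to form a matrix $a\in GL_N$. Replacing $F$ by $F(ax)/\lambda(x_0)$, we may assume that
\[
x_0=y_0=\begin{pmatrix}I\\0\end{pmatrix}.
\]
We have to prove that
\begin{equation}\label{goal}
F(x)-[x,y_0]\ge F(x_0)-K\quad\text{for all }x.
\end{equation}

\emph{Step 1: a comparison function.} Fix $0<\varepsilon<1$, and let $Q$ be the diagonal matrix with blocks $I_K$ and $-\varepsilon I_{N-K}$. Where $x^TQx$ is positive definite, put
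\[
\sigma=(\det x^TQx)^{1/2K},\qquad G=\chi(\sigma),\qquad\chi(s)=K\big((1-\varepsilon)s+\varepsilon\ln s\big).
\]
Then $G$ is invariant under $SL_K$, and
\[
G'(x)=\frac{\sigma\chi'(\sigma)}K\,Qx\,(x^TQx)^{-1},\qquad G'(x_0)=y_0.
\]
Every $h\in W_{G'(x)}$ has the form $h=\alpha x+w$, with $\alpha\in\R$ and $x^TQw=0$. For such $h$ we have $(x+th)^TQ(x+th)=(1+\alpha t)^2x^TQx+t^2w^TQw$, whence
\[
G''(x)(h,h)=\alpha^2\sigma^2\chi''(\sigma)+\frac{\sigma\chi'(\sigma)}K\tr\big((x^TQx)^{-1}w^TQw\big).
\]
The columns of $w$ are $Q$-orthogonal to a maximal positive subspace, so they lie in a subspace where $Q$ is negative definite. Since $\chi'>0>\chi''$, the form $G''(x)$ is negative definite on $W_{G'(x)}$.

\emph{Step 2: compactness.} Consider $D=F-G$ on the convex open subset
\[
W=\left\{\begin{pmatrix}sI\\v\end{pmatrix}\ \middle|\ s>0,\ \varepsilon v^Tv<s^2I\right\}
\]
of $W_{y_0}$. On $W$ we have $G\le K\sigma\le Ks\le K\rho$. By superlinearity, an upper bound on $D$ bounds $\rho$, hence $s$, hence $v$. It also bounds $G$ from below, and so keeps $\sigma$ away from $0$. Thus $D|_W$ has compact sublevel sets.

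\emph{Step 3: critical points.} Let $x$ be a critical point of $D|_W$. The tangent space $O=\{xA\mid\tr A=0\}$ to its $SL_K$-orbit is a complement of $W_{y_0}$ in $X$. By invariance, $D'(x)=0$. Put $z=F'(x)=G'(x)$. Then $z^Tx$ is a positive multiple of $I$, so $W_z$ is another complement of $O$. As $z\neq0$, we have $F(x)\ne F(0)$. By (\ref{C}) and Step 1, the form $D''(x)$ is positive definite on $W_z$. Its kernel contains $O$, because the whole orbit is critical. So it is positive definite on $W_{y_0}$ as well.

Thus every critical point of $D|_W$ is a nondegenerate local minimum. By Step 2, every descending gradient trajectory converges to one of them. Their basins are open and disjoint, and $W$ is connected. So there is only one critical point, which is $x_0$, and it is the global minimum.

Now let $\varepsilon\to0$. We obtain (\ref{goal}) when $y_0^Tx$ is a positive multiple of $I$, and hence, by invariance, whenever $[x,y_0]>0$. Letting $x\to0$ gives $F(0)\ge F(x_0)-K$. Since $F\ge F(0)$, this covers the case $[x,y_0]=0$.
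\end{proof}

This proves part (1) of the theorem. Under a strict inequality, the usual duality relations follow.

\begin{proposition}\label{strict}
Suppose that $\Phi$ is $C^2$ and that (\ref{C}) holds on $\Omega=\{F\ne F(0)\}$, strictly for $h\ne0$. Then $F'$ is a diffeomorphism from $\Omega$ onto the matrices of rank $K$. On these sets $(F^L)'=(F')^{-1}$ and $(F^L)^L=F$.
\end{proposition}

\begin{proof}
Let $x\in\Omega$, $y=F'(x)$ and $\tr A=0$. Differentiating $\langle F'(x),xA\rangle=0$, we get $F''(x)(h,xA)=-\tr(y^ThA)$. So the complementary spaces $W_y$ and $O$ are orthogonal for $F''(x)$. On $O$ this form is $-\lambda(x)\tr(A^2)$, which is nondegenerate. Hence $F'$ is a local diffeomorphism. Differentiating $F^L(F'(x))=\langle x,F'(x)\rangle-F(x)$ now gives $(F^L)'(F'(x))=x$. This proves injectivity and both formulas. Surjectivity follows from Lemma \ref{max}.
\end{proof}

\subsection{Example 1}

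Take the functions (\ref{Fp}) with $k=K$, and put
\[
\psi=\varphi\circ\Delta_K,\qquad\psi^\circ(y)=\max\{\det y^Tx\mid\psi(x)=1\}.
\]
For $p>1$, maximizing first along rays gives
\begin{equation}\label{pq}
F_p^\#(y)=\frac Kq\,\psi^\circ(y)^{q/K}.
\end{equation}

\begin{proposition}\label{homtc}
Let $\varphi$ be $C^2$ away from the origin, and let $p\ne0,1$. Then $\frac Kp\psi^{p/K}$ has a Legendre transform if and only if, at every $x$ of rank $K$,
\begin{equation}\label{Ch}
\psi''(x)(w,w)\ge0\quad\text{whenever}\quad\psi'(x)^Tw=0.
\end{equation}
The transform is then $\frac Kq(\psi^\circ)^{q/K}$.
\end{proposition}

\begin{proof}
By Lemma \ref{hom} we may take $p=3K$, so that $F=\psi^3/3$. The elements of $W_{F'(x)}$ are the matrices $h=\alpha x+w$ with $\psi'(x)^Tw=0$. By Euler's identity,
\[
F''(x)(h,h)=\alpha^2p(p-1)F(x)+\psi(x)^2\,\psi''(x)(w,w).
\]
So (\ref{C}) is equivalent to (\ref{Ch}), and we conclude by (\ref{pq}).
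\end{proof}

For $N=K$ condition (\ref{Ch}) is empty, and we recover the duality of \cite{E} between $\frac Np|\det x|^{p/N}$ and $\frac Nq|\det y|^{q/N}$.

There is a convenient way to check (\ref{Ch}). Put $y=\psi(x)^{1/K-1}\psi'(x)$, and consider Carath\'eodory's excess function $\mathcal E(x')=\psi(x')-\det y^Tx'$. It vanishes, together with its gradient, at the points $xg$ with $\det g>0$. Its Hessian at $x$ agrees with $\psi''(x)$ on $\{w\mid y^Tw=0\}$. So (\ref{Ch}) says that $\mathcal E''(x)\ge0$, and this can be tested on any complement of the space $\{xA\}$.

\subsection{Example 2}

Let $N=4$ and $K=2$, and let $\omega$ be the standard symplectic form on $\R^4$. For $a>-1/2$, the function
\[
\psi(x_1,x_2)=\left(|x_1\wedge x_2|^2+a\,\omega(x_1,x_2)^2\right)^{1/2}
\]
is a Euclidean norm of the minors. We show that \emph{$\frac2p\psi^{p/2}$ has a Legendre transform if and only if $a\le1$}.

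It is enough to test (\ref{Ch}) at orthonormal pairs $(e_1,e_2)$. Such a pair extends to an orthonormal basis in which $\omega=c(e^{12}+e^{34})+s(e^{13}-e^{24})$, with $c^2+s^2=1$. At $x=\binom Iv$, putting $l=v_{12}+v_{21}$, we have
\[
\psi^2=1+|v|^2+(\det v)^2+a\,(c+sl+c\det v)^2.
\]
Put $P=1+ac^2$ and $\beta=acs/P$. The determinant tangent to $\psi$ at $v=0$ is $\sqrt P\,(1+\beta l-\beta^2\det v)$. Expanding to second order, we find
\[
2P^{3/2}\mathcal E=c^2(1+a)\left(|v|^2+2a\det v\right)+s^2\left(|v|^2+al^2\right)+O(|v|^3).
\]
Since $l^2\le2|v|^2$ and $2|\det v|\le|v|^2$, the quadratic part is nonnegative when $a\le1$. When $a>1$, it is negative for $c=1$ and $v=\mathrm{diag}(1,-1)$.

\section{The case of intermediate minors.}

Let $F$ now be superlinear of order $k$, with $2\le k<K$. Fix $y$ of rank $K$, and put $\ell(x)=\langle x,y\rangle$. Then $\Gamma_L(y)$ is the set of critical values of $\ell-F$. We shall produce critical values from the topology of the sets
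\[
Z_M=\{x\mid\operatorname{rank}x<k,\ \ell(x)>M\},\qquad M\ge0.
\]
Since $Z_0$ is a cone, the inclusions $Z_M\subset Z_0$ are homotopy equivalences. We write $H_*$ for total reduced singular homology with coefficients in $\mathbb Z/2$.

\begin{lemma}\label{top}
We have $\dim H_*(Z_0)\ge B$, and $Z_0$ is a retract of the cone $\mathcal C=\{\ell>\sqrt K\,|y|\,\rho\}$.
\end{lemma}

\begin{proof}
We use the Smith--Floyd inequality \cite[Chapter III]{B} in the following form. If a linear involution preserves a semialgebraic set, then the sum of the mod $2$ Betti numbers of its fixed part is at most that of the whole set.

After orthogonal changes of bases, $y$ is diagonal with entries $t_i>0$. For each $n\le N$, consider the involution which changes the signs of the $n$-th row and, if $n\le K$, of the $n$-th column. These involutions commute and preserve $Z_0$. Their common fixed points in $Z_0$ are the diagonal matrices with $\sum t_is_i>0$ and fewer than $k$ nonzero entries $s_i$. By shrinking the negative entries to zero and then rescaling, we deform this set onto the $(k-2)$-skeleton of a simplex with $K$ vertices. The reduced homology of that skeleton has dimension $\binom{K-1}{k-1}$. Applying the inequality to the involutions one after another gives the first assertion.

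Let $x=\sum s_iv_iw_i^T$ be a singular value decomposition, with $s_1\ge\dots\ge s_K$, and put $\pi(x)=\sum(s_i-s_k)_+v_iw_i^T$. The map $\pi$ is well defined and continuous, and it retracts $X$ onto the matrices of rank less than $k$. Moreover $|\pi(x)-x|\le\sqrt K\,s_k\le\sqrt K\rho(x)$. So $\pi$ sends $\mathcal C$ into $Z_0$.
\end{proof}

Fix a subspace $V\subset H_*(Z_0)$ of dimension $B$. If a set $E$ contains some $Z_M$, let $d(E)$ be the dimension of the image of $V$ under $H_*(Z_0)\cong H_*(Z_M)\to H_*(E)$. If there is a continuous map $E\to E'$ which is the identity on some $Z_M$, then $d(E')\le d(E)$.

The set $\{\ell-F>b\}$ contains $Z_M$ for large $M$, and $d(\{\ell-F>b\})$ is nondecreasing in $b$. For $b<-F(0)$ it is $0$, because the set contains the contractible cone $Z_0\cup\{0\}$. For large $b$ it is $B$, because superlinearity places the set inside $\mathcal C$. So we can define real numbers $c_1(F)\le\dots\le c_B(F)$ by
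\[
c_j(F)=\inf\{b\mid d(\{\ell-F>b\})\ge j\}.
\]
Singular chains have compact support, so the infimum is attained. It is also clear that, for a constant $C$,
\begin{equation}\label{mono}
F\le\tilde F+C\quad\Longrightarrow\quad c_j(\tilde F)\le c_j(F)+C.
\end{equation}

In place of the Palais--Smale condition we have the following weaker statement.

\begin{lemma}\label{ps}
If $F(x_n)$ is bounded above and $F'(x_n)\to y$, then $x_n$ is bounded.
\end{lemma}

\begin{proof}
By superlinearity, $\rho(x_n)$ is bounded. So are $\Delta_k(x_n),\dots,\Delta_K(x_n)$, and so are the derivatives of $\Phi$ at these points. For an $N\times N$ matrix $A$ we have $\Delta_i(e^{tA}x)=\Delta_i(e^{tA})\Delta_i(x)$. Differentiating $F(e^{tA}x_n)$ at $t=0$, we see that $\langle F'(x_n),Ax_n\rangle$ is bounded. Hence $x_nF'(x_n)^T$ is bounded. Since $y$ has rank $K$, the matrices $F'(x_n)^T$ have bounded right inverses for large $n$.
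\end{proof}

When $\Phi$ is $C^2$, we call $z$ \emph{generic} for $F$ if the critical points of $\langle\cdot,z\rangle-F$ are nondegenerate and have pairwise different values. The next proof follows the method of \cite{S,J}.

\begin{lemma}\label{crit}
Let $F\ge0$. For almost every $\mu>0$, the numbers $c_j(\mu F)/\mu$ belong to $\Gamma_L(y/\mu)$. For such $\mu$ they are pairwise different, provided that $\Phi$ is $C^2$ and $y/\mu$ is generic.
\end{lemma}

\begin{proof}
By (\ref{mono}), the functions $\mu\mapsto c_j(\mu F)$ are monotone. Take $\mu$ where they are all differentiable. Fix $j$, and put $J=\ell-\mu F$ and $c=c_j(\mu F)$. We claim that
\begin{equation}\label{claim}
d(\{J>c\}\cup U)<j
\end{equation}
for every open set $U$ which contains the critical points of $J$ at level $c$.

Choose $L>0$ such that $c_j((\mu+\varepsilon)F)>c-L\varepsilon$ for small $\varepsilon>0$. Then the set
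\[
E_\varepsilon=\{J-\varepsilon F>c-L\varepsilon\}
\]
has $d(E_\varepsilon)<j$. On $E_\varepsilon$ we have $J>c-L\varepsilon$. At those of its points where $J\le c$, we also have $F<L$, and hence $\ell\le M:=c+\mu L$.

By Lemma \ref{ps}, applied to $\mu F$, the set $\mathcal K=\{J=c,\ J'=0,\ \ell\le M+1\}$ is compact. Choose $0<\tau\le1/|y|$ such that $U$ contains all points within distance $2\tau$ of $\mathcal K$. By the same lemma, there is $0<\delta<1$ such that $|J'|>\delta$ on the closed set
\[
\mathcal T=\{x\mid|J(x)-c|\le\delta,\ \ell(x)\le M+1,\ \operatorname{dist}(x,\mathcal K)\ge\tau\}.
\]
A partition of unity gives a smooth vector field $v$ which vanishes where $J\ge c+1$, satisfies $|v|\le1$ and $\langle J',v\rangle\ge0$ everywhere, and satisfies $\langle J',v\rangle\ge\delta$ on $\mathcal T$. Let $\eta$ be its flow at time $\tau$. It is the identity on $Z_{M'}$ for large $M'$.

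Take $L\varepsilon<\min(\delta,\delta\tau)$. Suppose that some $x\in E_\varepsilon$ has $J(\eta(x))\le c$ and $\eta(x)\notin U$. Then $J(x)\le c$, so $\ell(x)\le M$. The trajectory from $x$ to $\eta(x)$ has length at most $\tau$, so it stays in $\mathcal T$. This gives $J(\eta(x))>c-L\varepsilon+\delta\tau>c$, a contradiction. Therefore $\eta$ maps $E_\varepsilon$ into $\{J>c\}\cup U$, which proves (\ref{claim}).

Since $d(\{J>c\})\ge j$, the set $U$ cannot be empty. So $c$ is a critical value of $J$, that is, $c/\mu\in\Gamma_L(y/\mu)$.

If $y/\mu$ is generic, there is just one critical point at level $c$. Take for $U$ a ball in a Morse chart around it. Then $U\cap\{J>c\}$ is empty or has the homotopy type of a sphere. By the Mayer--Vietoris sequence, adjoining $U$ lowers $d$ by at most one. So $d(\{J>c\})\le j$, and $c_{j+1}(\mu F)>c$ when $j<B$.
\end{proof}

We next solve the equation $F'(x)=y$ for functions of $\rho$ alone. Put $u=k\ln\rho$ on $\{\rho>0\}$.

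\begin{lemma}\label{model}
There is $\varepsilon\in(0,1)$ with the following property. If the singular values of $y$ satisfy $\varepsilon t_1>t_2>\dots>t_K>0$, then $u'(x)=y$ has exactly $B$ solutions $x_S$, indexed by the $k$-element subsets $S$ of $\{1,\dots,K\}$ which contain $1$. Each $u''(x_S)$ is invertible, and $a_S=k/\rho(x_S)$ lies within a factor $2$ of $k\prod_{i\in S}t_i^{1/k}$.
\end{lemma}

\begin{proof}
By orthogonal invariance and homogeneity, we may take $y$ diagonal with $t_1=1$. If $x=\sum s_iv_iw_i^T$ is a singular value decomposition, then
\[
u'(x)=\sum\tau_i(s)\,v_iw_i^T,\qquad\tau_i(s)=\frac{s_i\,e_{k-1}(s_j^2:j\ne i)}{e_k(s_1^2,\dots,s_K^2)}.
\]
The $t_i$ are positive and distinct, so the decomposition of $y$ is unique. Hence the solutions are the diagonal matrices with entries $s_i>0$, in any order, such that $\tau_i(s)=t_i$ for all $i$.

Given a solution, let $S$ index its $k$ largest entries, and let $s_m$ be the smallest of these. Compare each symmetric function with its largest term. Up to factors bounded in terms of $K$, we get
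\[
t_i\asymp1/s_i\quad(i\in S),\qquad t_j\asymp s_j/s_m^2\quad(j\notin S).
\]
So every $t_i$ is at most a constant times $t_m$. For small $\varepsilon$ this forces $m=1$. Consequently
\begin{equation}\label{sub}
s_i=z_i/t_i\quad(i\in S),\qquad s_j=z_jt_j\quad(j\notin S),
\end{equation}
where $z$ lies in a fixed box $[1/C,C]^K$ with $C>1$.

Conversely, fix $S\ni1$ and make the substitution (\ref{sub}). For a $k$-element set $T$, put $P_T=\prod_{i\in T}z_i^2\prod_{i\in T\triangle S}t_i^2$. The equations become
\[
z_i=\frac{\sum_{T\ni i}P_T}{\sum_TP_T}\quad(i\in S),\qquad z_j=\frac{\sum_{T\ni j}t_j^{-2}P_T}{\sum_TP_T}\quad(j\notin S).
\]
They extend smoothly to $t_2=\dots=t_K=0$, where they read $z_i=1$ and $z_j=z_j^2/z_1^2$. This limit system has only one positive solution, namely $(1,\dots,1)$, and its Jacobian there is invertible. By compactness and the implicit function theorem, for small $\varepsilon$ there is exactly one solution in the box. It is close to $(1,\dots,1)$, and $\partial\tau/\partial s$ is invertible there. Different sets $S$ give different matrices, since $S=\{i\mid s_i\ge s_1\}$. The estimate on $a_S$ holds because $\rho^{2k}\prod_{i\in S}t_i^2=\sum_TP_T$ is close to $1$.

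The range of $u''(x_S)$ thus contains the diagonal matrices. By orthogonal invariance, it also contains $Ay+yA'$ for all skew-symmetric $A$ and $A'$. These span the off-diagonal matrices, because the $t_i$ are positive and distinct. So $u''(x_S)$ is invertible.
\end{proof}

Call a $C^2$ function $\phi$ on $[0,\infty)$ a \emph{profile} if it is a positive multiple of $r^{2k}$ near $0$, if $\phi''(r)>0$ for $r>0$, and if $\phi'(r)\to\infty$ as $r\to\infty$. Then $\phi(\rho)$ is nonnegative and superlinear of order $k$, with $\Phi$ of class $C^2$. The conjugate $\phi^*(a)=\sup_{r\ge0}\{ar-\phi(r)\}$ is strictly increasing for $a>0$.

The gradient of $\phi(\rho)$ vanishes where $\rho=0$. Elsewhere it equals $u'\circ\Theta$, where
\[
\Theta(x)=\frac{k\,x}{\rho\,\phi'(\rho)}
\]
is a diffeomorphism of $\{\rho>0\}$. If $\Theta(x)=x_S$, then $\phi'(\rho(x))=a_S$ and $\langle x,y\rangle=a_S\rho(x)$. So for $y$ as in Lemma \ref{model}, the function $\ell-\phi(\rho)$ has exactly $B$ critical points, all nondegenerate, with values
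\begin{equation}\label{values}
\Gamma_L(y)=\{\phi^*(a_S)\}_S.
\end{equation}
These $y$ form a nonempty open set. Hence the bound in the next proposition is optimal.

\begin{proposition}
If $\Phi$ is $C^2$, then $\Gamma_L(z)$ has at least $B$ elements for almost every $z\in X$.
\end{proposition}

\begin{proof}
Adding a constant, we may assume that $F\ge0$. By Sard's theorem, almost every $z$ is a regular value of $F'$. The regular points of $F'$ are covered by countably many local inverses $x_i(z)$. The function $g_i(z)=\langle x_i(z),z\rangle-F(x_i(z))$ has gradient $x_i(z)$. So each set $\{g_i=g_j,\ x_i\ne x_j\}$ is a hypersurface, and almost every $z$ is generic.

The set where $\Gamma_L$ has at least $B$ elements is $\sigma$-compact, hence measurable. By Lemma \ref{crit}, on each ray of matrices of rank $K$, the generic points outside this set form a null set. Integration in polar coordinates completes the proof.
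\end{proof}

When $\Phi$ is only $C^1$, we separate two of the values by comparison with profiles.

\begin{proposition}
No superlinear function of order $k$, with $2\le k<K$, has a Legendre transform.
\end{proposition}

\begin{proof}
Again let $F\ge0$. Since $F$ is superlinear, and bounded where $\rho$ is bounded, there are profiles $\phi_\pm$ and a constant $C\ge0$ such that
\[
\phi_-(\rho)-C\le F\le\phi_+(\rho)+C.
\]
Take $y$ with singular values $t_i=\theta R^{-2^i}$, where $R$ is large. Lemma \ref{model} applies. The $a_S$ can be listed as $a_1<\dots<a_B$, with $a_{j+1}/a_j\ge R^{1/k}/4$. They are proportional to $\theta$, which we choose so that $a_1=1$.

By (\ref{values}), every $y/\mu$ is generic for $\phi_\pm(\rho)$. So Lemma \ref{crit} gives
\[
c_j(\mu\phi_\pm(\rho))=\mu\phi_\pm^*(a_j/\mu)=\sup_{r\ge0}\{a_jr-\mu\phi_\pm(r)\}
\]
for almost every $\mu$. Choose such a $\mu\in(1,2)$ for which Lemma \ref{crit} also applies to $F$. By (\ref{mono}),
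\[
c_1(\mu F)\le\phi_-^*(1)+2C,\qquad c_B(\mu F)\ge a_B-2\phi_+(1)-2C.
\]
Since $B\ge2$, we have $a_B\to\infty$ as $R\to\infty$. For large $R$ these two numbers differ, and so $\Gamma_L(y/\mu)$ has at least two elements.
\end{proof}

This completes the proof of the theorem.

\section{The rank condition.}

Part (2) of the theorem explains why some degeneracy of $\Phi$ had to be assumed in \cite{E} for the cofactors of a $3\times3$ matrix. We now give the corresponding condition for all $N$, $K$ and $k$. No growth or homogeneity is required.

Let $F=\Phi(\Delta_k)$ on an open set $\Omega$, with $\Phi$ of class $C^1$ near $\Delta_k(\Omega)$. Write $\Delta=\Delta_k(x)$ and $\lambda=\langle\Phi'(\Delta),\Delta\rangle$, so that $\langle x,F'(x)\rangle=k\lambda$.

\begin{proposition}\label{rank}
Assume that for each $x\in\Omega$ there is $a\in X$, of rank at most $k$, with $\Phi'(\Delta)=\Delta_k(a)$. Then
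\begin{equation}\label{id}
\Delta_k(F'(x))=\lambda^{k-1}\Phi'(\Delta).
\end{equation}
Consequently $F$ has a $k$-adapted Legendre transform whenever $\lambda^{k-1}\Phi'(\Delta)$ determines $k\lambda-\Phi(\Delta)$. This is so if $\Phi$ is convex on the whole space and $\lambda>0$ on $\Omega$. In that case
\[
F^L(y)=\max\left\{k\langle\xi,\Delta_k(y)\rangle^{1/k}-\Phi(\xi)\mid\langle\xi,\Delta_k(y)\rangle>0\right\}.
\]
\end{proposition}

\begin{proof}
Write $a=vw^T$, where $v$ and $w$ have $k$ columns. By the chain rule, $F'(x)$ is the gradient at $x$ of the function $x'\mapsto\langle\Delta_k(x'),\Delta_k(a)\rangle=\det(v^Tx'w)$. Put $m=v^Txw$. Then $\det m=\lambda$ and $F'(x)=v\,(\operatorname{cof}m)\,w^T$. Since $\det\operatorname{cof}m=\lambda^{k-1}$, the Cauchy--Binet formula gives (\ref{id}).

In the convex case, put $D=\Delta_k(F'(x))$, so that $\langle\Delta,D\rangle=\lambda^k>0$. The concave function $k\langle\xi,D\rangle^{1/k}-\Phi(\xi)$ has gradient $\lambda^{1-k}D-\Phi'(\Delta)=0$ at $\xi=\Delta$. Its maximum is therefore $k\lambda-\Phi(\Delta)$.
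\end{proof}

For $N=K=k$ the assumption always holds, and we obtain the criterion of \cite{E} for functions of the determinant. For $N=K=k+1$, every vector of $\R^N$ is of the form $\Delta_k(v)$, so the assumption says exactly that $\Phi'(\Delta)$ has rank at most one. This is the extension to $(N-1)$-cofactors which was expected in \cite{E}.

\subsection{Example 3}

Let $k<K$, and let $\Phi=\frac kp\|\Delta\|^{p/k}$, where $\|\cdot\|$ is the operator norm and $p\ne0,1$. In terms of the singular values $s_1\ge\dots\ge s_K$,
\[
F(x)=\frac kp\,\big(s_1(x)\cdots s_k(x)\big)^{p/k}.
\]
On the dense open set $\Omega=\{s_k>s_{k+1}\}$, the largest singular value of $\Delta$ is simple. There $\Phi'(\Delta)=\|\Delta\|^{p/k-1}\Delta_k(\sum_{i\le k}v_iw_i^T)$, where the $v_i$ and $w_i$ are the singular vectors of $x$. By (\ref{id}) we have $\|\Delta_k(y)\|=\|\Delta\|^{p-1}$ for $y=F'(x)$, so
\[
F^L(y)=\frac kq\,\big(s_1(y)\cdots s_k(y)\big)^{q/k}.
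\]
Thus, in part (2) of the theorem, differentiability on a dense open set would not be enough.

\subsection{Example 4}

Let $N=K\ge3$, and take the $2$-adapted function
\[
F(x)=\tr\Delta_2(x)=\tfrac12\left((\tr x)^2-\tr x^2\right).
\]
Its gradient $y=(\tr x)I-x^T$ is an invertible linear map, and
\[
F^L(y)=\frac12\left(\frac{(\tr y)^2}{N-1}-\tr y^2\right).
\]
So the growth assumption cannot be dropped from part (2). Moreover, $F^L$ is not constant on the matrices $\mathrm{diag}(t,0,\dots,0)$, where $\Delta_2$ vanishes. Hence the Legendre transform of a $k$-adapted function need not be $k$-adapted.

\section{A variational problem.}

Let $A$ be a symmetric positive definite operator on $X$, let $f\in X$, and let $F_p$ be given by (\ref{Fp}) with $k=K$. We consider the equation
\begin{equation}\label{eq}
Ax=F_p'(x)+f.
\end{equation}
For powers of the determinant it is treated in \cite{E} by Clarke's duality method. The conjugate $F_p^\#$ extends that method to rectangular matrices and to every $\varphi$.

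\begin{proposition}
If $p>2$, equation (\ref{eq}) has a solution of rank $K$.
\end{proposition}

\begin{proof}
By (\ref{pq}), the function $F_p^\#(y)$ is continuous and comparable to $|\Delta_K(y)|^{q/K}$, with $1<q<2$. So
\[
\Psi(y)=\tfrac12\langle A^{-1}(y+f),y+f\rangle-F_p^\#(y)
\]
attains its minimum at some $\bar y$. Suppose that $\Delta_K(\bar y)=0$, and take $h$ of rank $K$. Then $\Delta_K(\bar y+th)$ is a nonzero polynomial in $t$ of degree $K$. So there are constants $c,C>0$ such that, for small $t\neq0$,
\[
\Psi(\bar y+th)+\Psi(\bar y-th)-2\Psi(\bar y)\le Ct^2-c|t|^q<0.
\]
This contradicts minimality, so $\bar y$ has rank $K$.

The proof of Lemma \ref{max} applies to $F_p$. It gives a maximizer $x$ of $[\cdot,\bar y]-F_p$ with $F_p'(x)=\bar y$ and $\bar y^Tx=\lambda I$, $\lambda>0$. We have $F_p^\#(y)\ge[x,y]-F_p(x)$ for all $y$, with equality at $\bar y$. So $\bar y$ also minimizes $\frac12\langle A^{-1}(y+f),y+f\rangle-[x,y]$. By (\ref{grad}) and the symmetry of $[x,y]$, the gradient of $[x,\cdot]$ at $\bar y$ is $x$. Hence $A^{-1}(\bar y+f)=x$, which is (\ref{eq}).
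\end{proof}

\end{document}
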